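\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\newcommand{\degns}{\deg_{\mathrm{NS}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Spec}{\operatorname{Spec}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcounter{remark}
\newenvironment{remark}[1]{\refstepcounter{remark}\par\smallskip\noindent
  \textit{Remark~\theremark\ (#1):}\ }{\par\smallskip}

\begin{document}

\title{Generators Versus Nullstellensatz Degree\\ for Syndrome Exclusion in LDPC Codes:\\ A Trade-Off for All Code-Independent Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nullstellensatz certificate can prove that every nonempty set of at most $t$ columns of a parity-check matrix leaves more than $b$ checks unsatisfied. Aliasgari, Khodaiemehr and Bagheri compared two encodings of the cardinality bounds in this problem. At block length $n$, one can need degree linear in $n$, and the other reaches bounded degree with order $n^{t+1}$ generators. Keeping their parity equations, we prove lower bounds for every cardinality encoding that is chosen before the matrix, with arbitrary auxiliary variables. Suppose that $s$ of its generators involve the support variables. For fixed $t$ and $b\le1$, some infeasible union of cycles then needs degree $\Omega(n/s)$. For fixed $2\le w<d$ and $\varepsilon>0$, all but an $\varepsilon$ fraction of the $(w,d)$-regular matrices need size $2^{\Omega(n/s)}$, counted in monomials of generators and multipliers, and degree $\Omega(n/(s\log 2s))$; here the case of odd $w$ with $(t,b)=(1,0)$ is excluded. The proofs combine certificates for many neighbouring matrices into an $s\times s$ determinant that is nonzero at exactly one point of a code. For fixed $t$, $b$ and bounded check degree, encodings built from error-locator polynomials attain degree $O(n/s)$ and size $2^{O(n/s)}$ times a polynomial, for all $2\le s\le n$. With linearly many generators they come within one of the degree bound previously obtained with order $n^{t+1}$.
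\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-weight} words with low-weight syndromes limit both the minimum distance and the error-floor performance of low-density parity-check (LDPC) codes~\cite{richardson03}. Given $H\in\F_2^{m\times n}$ and integers $1\le t\le n$ and $b\ge0$, \emph{syndrome exclusion} asks for a proof that no $x\in\F_2^n$ satisfies
\begin{equation}
1\le|x|\le t,\qquad |Hx|\le b,\label{eq:problem}
\end{equation}
where $|\cdot|$ is the Hamming weight. At $b=0$ this is the statement that the minimum distance exceeds $t$. One way to prove it is to write~\eqref{eq:problem} as a polynomial system $E$ and to exhibit a Nullstellensatz certificate~\cite{beame96}, that is, an identity
\begin{equation}
1=\sum_{g\in E}a_g\,g .\label{eq:ns}
\end{equation}

Such a system has a parity part, which describes $H$, and a cardinality part, which imposes the two weight bounds and can be written without knowing $H$. There is much freedom in the second part. We ask what the best choice can achieve with a given number of generators. The answer depends on the number $s$ of cardinality generators in which the variables $x_i$ occur: for fixed $t$, $b\le1$ and bounded check degree, the optimal worst-case degree is of order $n/s$ throughout the range $2\le s\le n$.

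\subsection{The Counting and Local Encodings}
Aliasgari, Khodaiemehr and Bagheri~\cite{akb26} analysed two choices. Their \emph{counting encoding} reads $x$ through the single generator $W-\sum_ix_i$. By planting a knapsack in it, they proved degree lower bounds linear in $n$ for cycle codes, array codes and several other families. Their \emph{local encoding} lists every product of $t+1$ support variables and every product of $b+1$ syndrome variables. It has certificates of degree at most $t+b+K+1$, where $K$ is logarithmic in the maximum check degree, with $O(n^t)$ terms for fixed parameters. They conclude that low degree is bought with generators, and they ask whether the products of support variables can be omitted~\cite[Sec.~XI]{akb26}.

These results leave the price of low degree undetermined. The planting argument uses the specific form of the counting generators, so it does not rule out a different encoding with a few generators and bounded degree. Nor does it say whether order $n^{t+1}$ generators are needed. We settle both points; Table~\ref{tab:compare} summarizes the outcome.

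\subsection{Contributions}
\begin{enumerate}
\item \emph{An isolation theorem} (Section~\ref{sec:iso}). If $s$ polynomials vanish at the origin of $\{0,1\}^n$ and are refuted in degree $D$ on each facet $x_i=1$, then $sD\ge n$ (Theorem~\ref{thm:iso}). Equality can hold. There are versions for linear codes and for Fourier sparsity.
\item \emph{Worst-case bounds for every encoding} (Section~\ref{sec:worst}). For $b\le1$, some infeasible $(2,2)$-regular matrix needs degree at least $\lfloor(n-1)/(t+1)\rfloor/s$ (Theorem~\ref{thm:cycles}). Moreover, any matrix of constant positive rate and bounded check degree that is infeasible at $(t+1,b)$ is one column addition away from an infeasible instance of degree $\Omega(n/s)$ (Theorem~\ref{thm:rate}).
\item \emph{Exponential size for most regular codes} (Section~\ref{sec:random}). For fixed $2\le w<d$ and $\varepsilon>0$, all but an $\varepsilon$ fraction of the $(w,d)$-regular matrices need size $2^{\Omega(n/s)}$ and degree $\Omega(n/(s\log2s))$, provided that $w$ is even or $(t,b)\ne(1,0)$ (Theorem~\ref{thm:random}).
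\item \emph{Matching encodings} (Section~\ref{sec:upper}). For fixed $t$, $b$ and bounded check degree, locator encodings attain degree $O(n/s)$ and size $2^{O(n/s)}(n+m)^{O(1)}$ for $2\le s\le n$. With $n+m+4$ cardinality generators they attain degree $t+b+K+2$. If the column weights are also bounded, they have certificates of size $O(n+m)$ (Theorem~\ref{thm:upper}). By contrast, a subsystem of the local encoding with bounded worst-case degree at $b\le1$ must keep a constant fraction of the support products (Corollary~\ref{cor:thin}).
\end{enumerate}

\begin{table}[t]
\caption{Generators and worst-case degree of cardinality encodings}\label{tab:compare}
\centering\footnotesize\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Encoding & Cardinality generators & $s$ & Degree\\ \hline
Counting~\cite{akb26} & $t+b+9$ & $1$ & $\Theta(n)$\\
Local~\cite{akb26} & $1+\binom n{t+1}+\binom m{b+1}$ & $1+\binom n{t+1}$ & $\le t+b+K+1$\\
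Locator (Theorem~\ref{thm:upper}) & $n+m+4$ & $n+1$ & $\le t+b+K+2$\\
Block locator, $B\le n$ & $\lceil n/B\rceil+\lceil m/B\rceil+4$ & $\lceil n/B\rceil+1$ & $\Theta(B)$\\
Arbitrary (Theorem~\ref{thm:cycles}) & any number & $s$ & $\Omega(n/s)$\\ \hline
\end{tabular}\\[3pt]
\parbox{0.9\textwidth}{\scriptsize The worst case is over infeasible instances with $m=n$ and check degrees at most a fixed $d\ge2$, for fixed $t$ and $b\le1$.}
\end{table}

\subsection{Positioning and Scope}
The determinant in Section~\ref{sec:iso} is the one used to prove Nakayama's lemma~\cite[Ch.~2]{am69}. We bound its degree from below by the Alon--F\"uredi fact that a function supported on one point of the cube has full degree~\cite{af93}; the version for codes is the argument behind Delsarte's covering-radius bound~\cite{delsarte73}. Treating multipliers as functions on the cube follows Forbes, Shpilka, Tzameret and Wigderson~\cite{fstw21}. Edge switchings~\cite{wormald99}, average weight enumerators~\cite{gallager63} and random restrictions are standard. Bounding a weight by a locator polynomial goes back to the Welch--Berlekamp equations~\cite{wb86} and is used for general codes in~\cite{fjr22}. What we contribute is the isolation theorem, the reductions that apply it to arbitrary encodings, and the degree analysis of the locator encodings.

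The encoding is fixed first and the matrix second; Remark~\ref{rem:order} shows that this order matters. The parity equations are always those of~\cite{akb26}. Our lower bounds concern Nullstellensatz certificates only. For random matrices the degree bounds differ by a factor $\log2s$, whereas the logarithm of the size is determined up to a constant factor.

\subsection{Related Work}
The closest work is~\cite{akb26}, whose lower bounds concern one encoding with $s=1$ and build on the classical knapsack bound~\cite{ips99}. For CNF encodings of cardinality constraints, clause lower bounds that allow arbitrary auxiliary variables appear in~\cite{ksv19,kps26}; these measure the encoding itself and not the refutations it permits. Polynomial models of syndrome decoding, with bounds on the solving degree of particular systems, are developed in~\cite{ccmmp24,gt26}. The size--degree trade-offs of~\cite{rmnr21} compare different certificates for one fixed system, while here the system varies.

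\section{Problem Formulation and Cardinality Encodings}\label{sec:prelim}

\subsection{Parity Generators}
Let $N(j)$ be the set of columns in check $j$, and put $K_j=\lceil\log_2(\lfloor|N(j)|/2\rfloor+1)\rceil$ and $K=\max_jK_j$. As in~\cite{akb26}, we use support variables $x_i$, syndrome variables $u_j$ and quotient bits $q_{j,\nu}$. Each of these variables $v$ has the Boolean axiom $v^2-v$, and each check has the generator
\begin{equation}
L_j=\sum_{i\in N(j)}x_i-u_j-2\sum_{\nu=0}^{K_j-1}2^\nu q_{j,\nu}.\label{eq:parity}
\end{equation}
The Boolean zeros of the $L_j$ are the points with $u=Hx$ over $\F_2$ and $q=q(x)$, where $q(x)$ lists the binary digits of the numbers $\lfloor\frac12\sum_{i\in N(j)}x_i\rfloor$. A matrix is \emph{$(w,d)$-regular} if all its columns have weight $w$ and all its rows have weight $d$. We write $N_r(n)=\sum_{j\le r}\binom nj$, $x_T=\prod_{i\in T}x_i$, and $e_1$ for the first unit vector. The binary entropy function is $h$, with inverse $h^{-1}:[0,1]\to[0,\frac12]$. Logarithms are to base two.

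\subsection{Encodings and Coupling Generators}
A \emph{cardinality encoding} for $(n,m,t,b)$ is a finite set $\G\subset\Q[x,u,y]$, where $y$ is any finite list of auxiliary variables, such that for all $(x,u)\in\{0,1\}^{n+m}$,
\begin{equation}
\G\text{ vanishes at }(x,u,y)\text{ for some }y\text{ over }\Qb\iff1\le|x|\le t\ \text{ and }\ |u|\le b .\label{eq:enc}
\end{equation}
Any Boolean axioms for $y$ are members of $\G$. The system $E_\G(H)$ consists of $\G$, the $L_j$, and the Boolean axioms of $x$, $u$ and $q$. It has no zero exactly when~\eqref{eq:problem} is infeasible.

A member of $\G$ is a \emph{coupling generator} if some $x_i$ occurs in it. Their number is denoted by $s$, and~\eqref{eq:enc} forces $s\ge1$. The degrees and coefficients of all generators, the number of auxiliary variables and the number of noncoupling generators are unrestricted.

\subsection{Certificates, Degree and Size}
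The \emph{degree} of~\eqref{eq:ns} is $\max_g\deg(a_gg)$. Its minimum over all certificates is $\degns(E)$, taken to be $\infty$ if there is none. The \emph{size} of~\eqref{eq:ns} is the total number of monomials in the generators of $E$ and in the multipliers $a_g$. Every certificate for $E_\G(H)$ has size at least $n$, because of the Boolean axioms, and degree at least one, because no generator is a nonzero constant. We put $\deg0=-\infty$.

All our lower bounds start by freezing the auxiliary variables at a single witness.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $(x^*,u^*,y^*)$ be a zero of $\G$ with $x^*$ and $u^*$ Boolean. Let $g_1,\dots,g_s\in\Qb[x]$ be the coupling generators with $u=u^*$ and $y=y^*$ substituted. Given a certificate for $E_\G(H)$, let $a_k(x)$ be the value at $(x,u^*,q(x),y^*)$ of the multiplier of the $k$-th coupling generator. Then $g_k(x^*)=0$ for all $k$, and
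\begin{equation}
\sum_{k=1}^sa_k(x)\,g_k(x)=1\qquad\text{for all }x\in\{0,1\}^n\text{ with }Hx=u^*.\label{eq:eval}
\end{equation}
If the certificate has degree $D$ and the check degrees are at most $d$, where $d\ge1$, then $a_k$ is represented on $\{0,1\}^n$ by a polynomial with $\deg a_k\le dD$ and $\deg a_k+\deg g_k\le dD$.
\end{lemma}
\begin{IEEEproof}
Evaluate~\eqref{eq:ns} at $(x,u^*,q(x),y^*)$. The Boolean axioms and the $L_j$ vanish there. A noncoupling generator takes the same value as at $(x^*,u^*,y^*)$, which is zero. This leaves~\eqref{eq:eval}. Each bit of $q(x)$ depends on at most $d$ coordinates, so it is represented by a polynomial of degree at most $d$. The substitution therefore multiplies degrees by at most $d$.
\end{IEEEproof}

The polynomials $g_k$ do not depend on $H$, and $x^*$ need not satisfy $Hx^*=u^*$. Certificates for different matrices thus give identities~\eqref{eq:eval} for the same $g_k$ on different subsets of the cube.

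\section{An Isolation Theorem}\label{sec:iso}

\subsection{The Determinant Identity}
\begin{lemma}[Determinant identity]\label{lem:det}
Let $X$ be a set, let $o\in X$, and let $X\setminus\{o\}=X_1\cup\dots\cup X_M$. For $k\in[s]$ and $v\in[M]$ let $g_k$, $f_{kv}$ and $a_{vk}$ be functions from $X$ to a field such that
\begin{enumerate}
\item[(D1)] $\sum_ka_{vk}g_k=1$ on $X_v$;
\item[(D2)] $g_k=\sum_vf_{kv}$, and $f_{kv}=0$ outside $X_v$.
\end{enumerate}
Let $\mathbf F=(f_{kv})$ and $\mathbf A=(a_{vk})$. Then the function $\det(\mathbf I_s-\mathbf F\mathbf A)$ equals $1$ at $o$ and $0$ elsewhere on $X$.
\end{lemma}
\begin{IEEEproof}
At $o$ we have $\mathbf F=0$. Let $\mathbf g$ be the column vector $(g_k)$. The equality $f_{kv}\cdot(\mathbf A\mathbf g)_v=f_{kv}$ holds on $X_v$ by (D1), and outside $X_v$ by (D2). Summing over $v$ gives $\mathbf F\mathbf A\mathbf g=\mathbf g$. At a point other than $o$, (D1) shows that $\mathbf g\ne0$, so $\mathbf I_s-\mathbf F\mathbf A$ is singular there.
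\end{IEEEproof}

The order of the determinant is $s$, however many certificates enter it.

\subsection{Degree and Sparsity}
Let $X\subseteq\F_2^n$ be a subspace, viewed also as a set of $0/1$ vectors. Every $f:X\to\Qb$ is a unique linear combination of the $|X|$ characters of $X$, which are the restrictions of the functions $c\mapsto(-1)^{\alpha\cdot c}$. Let $\Spec f$ be the set of characters with nonzero coefficient. The \emph{joint spectrum} of several functions is the union of their spectra. We use the following elementary facts.
\begin{itemize}
\item The indicator of $0$ is the average of all characters, so its spectrum has $|X|$ elements.
\item Every element of $\Spec(ff')$ is a product of an element of $\Spec f$ and one of $\Spec f'$.
\item The polynomials of degree at most $r$ have a joint spectrum of size at most $N_r(n)$. A function of $\ell$ coordinates has a spectrum of size at most $2^\ell$.
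\item Composing with a fixed linear map, for example restricting to a subspace, does not increase the size of a joint spectrum.
\end{itemize}

\begin{theorem}[Isolation]\label{thm:iso}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X\subseteq\F_2^n$ be a subspace, let $D\ge0$, and let $g_1,\dots,g_s\in\Qb[c_1,\dots,c_n]$ vanish at $0$. Suppose that for every $i\in[n]$ there are polynomials $a_{ik}$ with $\deg a_{ik}+\deg g_k\le D$ and $\sum_ka_{ik}g_k=1$ on $\{c\in X:c_i=1\}$. Then
\[
N_{sD}(n)\ge|X| .
\]
In particular, $sD\ge n$ if $X=\F_2^n$.
\item[(b)] Let $g_1,\dots,g_s:\F_2^M\to\Qb$ vanish at $0$ and have a joint spectrum of size at most $\rho$. Suppose that for every $v\in[M]$ there are functions $a_{v1},\dots,a_{vs}$, with a joint spectrum of size at most $\rho$, such that $\sum_ka_{vk}g_k=1$ on $\{\eta\in\F_2^M:\eta_v=1\}$. Then
\[
1+2M\rho^2\ge2^{M/s}.
\]
\end{enumerate}
\end{theorem}
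\begin{IEEEproof}
(a) Discard the $g_k$ that are zero. Let $f_{ki}$ be the sum of the terms of $g_k$ whose first variable is $c_i$. Since $g_k$ has no constant term, (D2) holds with $X_i=\{c\in X:c_i=1\}$. The $(k,l)$ entry of $\mathbf F\mathbf A$ has degree at most $D+\deg g_k-\deg g_l$. The differences $\deg g_k-\deg g_l$ cancel along any permutation, so every principal minor of $\mathbf F\mathbf A$ has degree at most $sD$. Hence so does $\det(\mathbf I_s-\mathbf F\mathbf A)$, which is a signed sum of these minors. By Lemma~\ref{lem:det} it represents the indicator of $0$ on $X$, whose spectrum has $|X|$ elements.

(b) Put
\[
f_{kv}(\eta)=g_k(\eta_1,\dots,\eta_v,0,\dots,0)-g_k(\eta_1,\dots,\eta_{v-1},0,\dots,0).
\]
This vanishes when $\eta_v=0$, and the sum over $v$ telescopes to $g_k$, so (D2) holds. For each $v$ the functions $f_{1v},\dots,f_{sv}$ have a joint spectrum of size at most $2\rho$. The entries of $\mathbf I_s-\mathbf F\mathbf A$ therefore have a joint spectrum of size at most $1+2M\rho^2$, and the determinant has a spectrum of size at most $(1+2M\rho^2)^s$. By Lemma~\ref{lem:det} its spectrum has $2^M$ elements.
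\end{IEEEproof}

\begin{remark}{Sharpness}
Let $n=sD$, split the coordinates into $s$ blocks of size $D$, and let $g_k$ be the sum of block $k$. On the facet $c_i=1$ the sum of the block of $i$ is nonzero. Its reciprocal is a multilinear polynomial in the other $D-1$ variables of that block. So the bound $sD\ge n$ is attained. It can be read as a Boolean form of Krull's height theorem~\cite[Ch.~11]{am69}: in affine space one equation removes at most one dimension, while on the cube, within degree $D$, it removes at most $D$.
\end{remark}

\section{Lower Bounds for Unions of Cycles and Codes of Positive Rate}\label{sec:worst}
To apply Theorem~\ref{thm:iso} we need an affine space through $x^*$ in which each facet avoiding $x^*$ lies in the code of some infeasible instance.

\subsection{Unions of Cycles}
\begin{theorem}[Unions of cycles]\label{thm:cycles}
Let $n\ge t+2$ and $b\in\{0,1\}$, and let $\G$ be a cardinality encoding for $(n,n,t,b)$ with $s$ coupling generators. There is a $(2,2)$-regular matrix $H$ for which~\eqref{eq:problem} is infeasible and
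\[
\degns\big(E_\G(H)\big)\ge\frac1s\Big\lfloor\frac{n-1}{t+1}\Big\rfloor .
\]
\end{theorem}
\begin{IEEEproof}
Let $M=\lfloor(n-1)/(t+1)\rfloor$, and partition $\{2,\dots,n\}$ into sets $P_1,\dots,P_M$ of size at least $t+1$. For $v\in[M]$ form one cycle on $P_v\cup\{1\}$ and one on each of the other sets; a cycle on two vertices is a double edge. Let $H_v$ have one check for each edge. A nonempty support of size at most $t$ is a proper subset of every cycle that it meets, so it leaves at least two checks unsatisfied. Thus~\eqref{eq:problem} is infeasible for every $H_v$. Let $D=\max_v\degns(E_\G(H_v))$.

Apply Lemma~\ref{lem:eval} to all the $H_v$ with $x^*=e_1$, $u^*=0$ and one fixed witness $y^*$, and substitute
\[
x=e_1+\sum_{v=1}^M\eta_v\mathbf 1_{P_v},\qquad\eta\in\{0,1\}^M .
\]
The $g_k$ become polynomials in $\eta$ that vanish at $0$. If $\eta_v=1$, then $x$ is constant on every cycle of $H_v$, so $H_vx=0$. On this facet the single quotient bit of a check equals the common value of its two columns. All variables are therefore replaced by polynomials of degree at most one in $\eta$, and~\eqref{eq:eval} holds on the facet with products of degree at most $D$. Theorem~\ref{thm:iso}(a) gives $sD\ge M$.
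\end{IEEEproof}

At $s=t=1$ the bound is $\lfloor(n-1)/2\rfloor$. This is the value proved in~\cite[Cor.~22]{akb26} for the counting encoding on a single cycle.

\subsection{One Column Addition}
The next theorem shows that hard instances also lie next to good codes. Its constant does not involve $t$ or $b$.

\begin{theorem}[Codes of positive rate]\label{thm:rate}
Let $t<n$, and let $H\in\F_2^{m\times n}$ have check degrees at most $d$ and a kernel of dimension $\kappa\ge1$. Suppose that~\eqref{eq:problem} is infeasible for $H$ at $(t+1,b)$. For $2\le i\le n$ let $H^{(i)}$ be obtained by adding column $1$ to column $i$. Then~\eqref{eq:problem} is infeasible for every $H^{(i)}$ at $(t,b)$, and every cardinality encoding $\G$ for $(n,m,t,b)$ with $s$ coupling generators satisfies
\[
\max_i\ \degns\big(E_\G(H^{(i)})\big)\ge\frac{n}{(d+1)\,s}\;h^{-1}\Big(\frac{\kappa-1}{n}\Big).
\]
\end{theorem}
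\begin{IEEEproof}
Over $\F_2$ we have $H^{(i)}x=H(x+x_ie_1)$. If $1\le|x|\le t$, then $x+x_ie_1$ is nonzero and has weight at most $t+1$, so $|H^{(i)}x|>b$.

Let $D$ be the maximum in the statement and let $X=\{c\in\ker H:c_1=0\}$, so that $|X|\ge2^{\kappa-1}$. If $c\in X$ and $c_i=1$, then $H^{(i)}(e_1+c)=Hc=0$. The checks of $H^{(i)}$ have degree at most $d+1$. Lemma~\ref{lem:eval} with $x^*=e_1$, $u^*=0$ and $x=e_1+c$ therefore gives the hypothesis of Theorem~\ref{thm:iso}(a) with degree $(d+1)D$; for $i=1$ the hypothesis is vacuous. Hence $N_r(n)\ge2^{\kappa-1}$ for $r=s(d+1)D$. If $r\ge n/2$ the claim is immediate, and otherwise it follows from $N_r(n)\le2^{nh(r/n)}$.
\end{IEEEproof}

\subsection{Thinning the Local Encoding}\label{sec:thin}
The local encoding of~\cite{akb26} has no auxiliary variables. Its generators are
\begin{equation}
P_t(x)=\sum_{|T|\le t}(-1)^{|T|}x_T,\qquad x_T\ \ (|T|=t+1),\qquad u_J\ \ (|J|=b+1).\label{eq:local}
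\end{equation}
The products $x_T$ and $u_J$ are called obstructions. On Boolean points,
\begin{equation}
P_t(x)=\frac{(-1)^t}{t!}\prod_{\ell=1}^t(|x|-\ell),\label{eq:Pt}
\end{equation}
so deleting any of the $x_T$ leaves a cardinality encoding. The following corollary answers the second open problem of~\cite[Sec.~XI]{akb26} in the negative.

\begin{corollary}[Support obstructions]\label{cor:thin}
Let $n\ge2t+3$ and $b\le1$, and keep at most $N$ of the support obstructions in~\eqref{eq:local}, where $N\ge n$. If the resulting encoding has degree at most $D$ on every infeasible $(2,2)$-regular matrix, then
\[
N\ge\frac{n^{t+1}}{2\,\big(2(t+1)(D+1)\big)^t}.
\]
\end{corollary}
\begin{IEEEproof}
Select each column independently with probability $p=(n/(2N))^{1/t}$, and then delete one column from each fully selected retained obstruction. The expected number of remaining columns is at least $pn-p^{t+1}N=pn/2$. So some set $A$ of $\lceil pn/2\rceil$ columns contains no retained obstruction, and at least $t+1$ columns lie outside it.

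We claim that $|A|\le(t+1)(D+1)$, which rearranges to the statement. This is clear if $|A|\le t+1$. Otherwise run the proof of Theorem~\ref{thm:cycles} on $A$, with the other columns placed on one more cycle and set to zero. Every retained $x_T$ becomes zero, so $P_t$ is the only coupling generator left. Hence $D\ge\lfloor(|A|-1)/(t+1)\rfloor$, which gives the claim.
\end{IEEEproof}

Since only one generator survives here, the last step could also use the planted-codeword substitution of~\cite[Cor.~33]{akb26}. Section~\ref{sec:upper} shows that the cost $n^{t+1}$ is specific to these obstructions.

\section{Lower Bounds for Most Regular Codes}\label{sec:random}
\begin{theorem}[Random regular codes]\label{thm:random}
Fix integers $2\le w<d$ and a real $\varepsilon\in(0,1)$. There are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ be such that $m=wn/d$ is an integer. Let $1\le t\le n$ and $b\ge0$, with $(t,b)\ne(1,0)$ if $w$ is odd. Let $\G$ be a cardinality encoding for $(n,m,t,b)$ with $s$ coupling generators. Then for all but an $\varepsilon$ fraction of the $(w,d)$-regular matrices $H\in\F_2^{m\times n}$, every certificate for $E_\G(H)$ has
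\[
\text{size at least }\ 2^{\gamma n/s}\qquad\text{and degree at least }\ \frac{\gamma n}{s\log2s}.
\]
\end{theorem}

For $w\ge3$, a $1-o(1)$ fraction of these matrices have minimum distance linear in $n$~\cite{gallager63,ru08}. At $b=0$ the theorem therefore concerns infeasible instances for all $t$ up to a constant multiple of $n$.

\subsection{The Configuration Model and Large Subcodes}
Give each column $w$ sockets and each check $d$ sockets. For a bijection $\pi$ from the column sockets to the check sockets, let $H(\pi)_{ji}$ be the number of sockets of column $i$ sent to check $j$, modulo $2$. This matrix has column weights at most $w$ and check degrees at most $d$. Its kernel has dimension at least $Rn$, where $R=1-w/d$.

For uniform $\pi$, the probability that no column is joined twice to the same check tends to $e^{-(w-1)(d-1)/2}>0$~\cite{bbk72}. Conditioned on this event, $H(\pi)$ is a uniform $(w,d)$-regular matrix. Since $\varepsilon$ is arbitrary, it suffices to show that each of the two bounds of Theorem~\ref{thm:random} fails for $H(\pi)$ with probability at most $\varepsilon$.

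A \emph{zero coordinate} of a subspace is a coordinate on which all its vectors vanish.

\begin{lemma}[Large subcodes]\label{lem:spread}
For every $\theta\in(0,1)$ there is $\delta\in(0,1)$ such that, with probability $1-o(1)$, every subspace of $\ker H(\pi)$ of dimension at least $(R-2\delta)n$ has fewer than $\theta n$ zero coordinates.
\end{lemma}
\begin{IEEEproof}
A word of weight $j$ induces a uniform string of weight $wj$ on the check sockets. It is a codeword exactly when this string has even weight on every check. Suppose that such even strings exist, and choose one uniformly. By symmetry each of its bits equals $1$ with probability $j/n$, and $d-1$ bits per check determine it. By subadditivity of entropy there are at most $2^{(d-1)m\,h(j/n)}$ such strings. The expected number of codewords of weight $j$ is thus at most
\[
\binom nj\,2^{(d-1)m\,h(j/n)}\Big/\binom{wn}{wj}\le(wn+1)\,2^{Rn\,h(j/n)},
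\]
where we used the standard entropy bounds on binomial coefficients and $n+(d-1)m-wn=Rn$. Put $\omega=\frac12-\frac\theta4$. By Markov's inequality, with probability $1-O(1/n)$ there are at most $n^32^{Rn\,h(\omega)}$ codewords of weight at most $\omega n$.

A subspace $Y$ with at least $\theta n$ zero coordinates has mean weight at most $(1-\theta)n/2$. The fraction of its vectors with weight above $\omega n$ is therefore at most $(1-\theta)/(1-\theta/2)\le1-\theta/2$. On the above event, every such $Y\subseteq\ker H(\pi)$ has $|Y|\le(2/\theta)\,n^32^{Rn\,h(\omega)}$. So $\delta=R(1-h(\omega))/3$ works for large $n$.
\end{IEEEproof}

\subsection{Planting and Switching}
We generate a typical matrix by switching a few edges of a matrix for which~\eqref{eq:problem} has a solution. If many of the possible switchings produced easy instances, their certificates would isolate that solution too cheaply.

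\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
Let $\theta=\varepsilon/(10w)$, take $\delta$ from Lemma~\ref{lem:spread}, and let $n$ be large. All constants depend only on $w$, $d$ and $\varepsilon$.

\emph{Step 1 (planting).} Let $O=\{1\}$ if $w$ is even or $b\ge1$. Otherwise $t\ge2$, and we let $O=\{1,2\}$. Put $x^*=\mathbf 1_O$. Group the sockets of $O$ into $p=\lfloor w|O|/2\rfloor$ disjoint pairs $(\alpha_l,\beta_l)$, so that $1\le p\le w$. One socket is left over only if $w$ is odd and $b\ge1$. Order the sockets of each check cyclically, and write $z^+$ for the successor of the socket $z$.

Call $\pi_0$ \emph{planted} if $\pi_0(\beta_l)=\pi_0(\alpha_l)^+$ for all $l$. The two sockets of a pair then cancel modulo $2$, so $u^*=H(\pi_0)x^*$ has weight at most $b$. By~\eqref{eq:enc}, $(x^*,u^*)$ extends to a zero $(x^*,u^*,y^*)$ of $\G$.

Let $\T$ be the set of $p$-tuples of distinct sockets of columns outside $O$. For $\tau\in\T$ let $\pi_\tau$ be obtained from $\pi_0$ by exchanging the images of $\beta_l$ and $\tau_l$, for every $l$. The map $(\pi_0,\tau)\mapsto\pi_\tau$ is a bijection onto
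\[
\Omega=\{\pi:\ \text{no }\pi^{-1}(\pi(\alpha_l)^+)\text{ is a socket of }O\}.
\]
Indeed, $\tau_l=\pi^{-1}(\pi(\alpha_l)^+)$ is recovered from $\pi=\pi_\tau$, and repeating the exchanges recovers $\pi_0$. A uniform $\pi$ lies in $\Omega$ with probability $1-O(1/n)$. Exchanging sockets that carry equal bits does not change the syndrome, so
\begin{equation}
H(\pi_\tau)x=H(\pi_0)x\quad\text{if $x$ takes a single value on $O$ and the columns of $\tau$.}\label{eq:switch}
\end{equation}

\emph{Step 2 (typical plantings).} Let $C(\pi_0)$ be the space of words in $\ker H(\pi_0)$ that vanish on $O$; its dimension is at least $Rn-2$. Call $\pi_0$ \emph{typical} if every subspace of $C(\pi_0)$ of dimension at least $(R-\delta)n$ has fewer than $\theta n$ zero coordinates. Suppose that some subspace violates this, and let $\tau\in\T$. By~\eqref{eq:switch}, its vectors that vanish on the columns of $\tau$ lie in $\ker H(\pi_\tau)$. They form a subspace of dimension at least $(R-\delta)n-p\ge(R-2\delta)n$. So the conclusion of Lemma~\ref{lem:spread} fails for every $\pi_\tau$. By Step~1, only an $o(1)$ fraction of the planted bijections are not typical.

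It now suffices to fix a typical $\pi_0$, together with $u^*$ and $y^*$, and to show that each of the two bounds fails for $H(\pi_\tau)$ for less than an $\varepsilon/2$ fraction of the tuples $\tau$.

\emph{Step 3 (independent switchings).} Let $M=\lfloor\delta n/(4p)\rfloor$. Suppose that we are given a subspace $Y\subseteq C(\pi_0)$ and a set $\T'\subseteq\T$ with
\begin{equation}
\dim Y\ge(R-\delta/2)n-2,\qquad|\T'|\ge(\varepsilon/4)\,|\T| .\label{eq:YT}
\end{equation}
Call a list of columns \emph{independent} if its coordinate functionals are linearly independent on $Y$. We claim that there are $\tau^1,\dots,\tau^M\in\T'$ whose $pM$ columns form an independent list.

Consider an independent list of at most $\delta n/4$ columns. The vectors of $Y$ that vanish on it form a subspace of dimension at least $(R-\delta)n$. Every column that fails to extend the list is a zero coordinate of this subspace, so there are fewer than $\theta n$ such columns. Now suppose that fewer than $M$ tuples have been chosen, and draw a uniform $\tau\in\T$ one socket at a time. Each socket fails to extend the current independent list with probability at most $w\theta n/(w(n-2)-p)\le2\theta$. The total failure probability is at most $2p\theta\le\varepsilon/5$. Hence some $\tau\in\T'$ extends the list, which proves the claim.

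By independence there are $c^1,\dots,c^M\in Y$ such that $c^v$ equals $1$ on the columns of $\tau^v$ and $0$ on the columns of the other chosen tuples. For $\eta\in\F_2^M$ put $x(\eta)=x^*+\sum_v\eta_vc^v$, computed over $\F_2$. Then $x(0)=x^*$, and by~\eqref{eq:switch},
\begin{equation}
H(\pi_{\tau^v})\,x(\eta)=H(\pi_0)\,x(\eta)=u^*\qquad\text{whenever }\eta_v=1 .\label{eq:facet}
\end{equation}

\emph{Step 4 (isolation).} Suppose in addition that a certificate for $E_\G(H(\pi_\tau))$ is given for each $\tau\in\T'$. Regard the functions of Lemma~\ref{lem:eval} as functions of $c\in Y$ through $x=x^*+c$. Assume that, for some $\rho\ge n$, the $g_k$ have a joint spectrum of size at most $\rho$, and so do the $a_k$ of each certificate. By~\eqref{eq:eval} and~\eqref{eq:facet}, Theorem~\ref{thm:iso}(b) applies after the substitution $x=x(\eta)$. It gives $2^{M/s}\le1+2M\rho^2\le\rho^4$, that is,
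\begin{equation}
\log\rho\ge\frac M{4s}.\label{eq:rho}
\end{equation}

\emph{Step 5 (degree).} Suppose that at least an $\varepsilon/2$ fraction of the tuples have certificates of degree at most $D$, an integer. Let $\T'$ be the set of these tuples, and let $Y=C(\pi_0)$. A coupling generator of degree above $D$ has multiplier zero in all these certificates, so we may replace its $g_k$ by zero. By Lemma~\ref{lem:eval}, Step~4 applies with $\rho=N_{dD}(n)$.

If $z=dD/n\ge1$, the degree bound holds for any $\gamma\le1/d$. Otherwise $\rho\le(e/z)^{zn}$, and~\eqref{eq:rho} gives $z\log(e/z)\ge\gamma_1/s$ for a constant $\gamma_1>0$. The left side increases on $(0,1]$. At $z=\gamma_2/(s\log2s)$, where $0<\gamma_2<1$, it is at most $\gamma_2(\log(e/\gamma_2)+2)/s$. This is less than $\gamma_1/s$ if the constant $\gamma_2$ is small. Hence $D\ge\gamma_2n/(ds\log2s)$.

\emph{Step 6 (size).} Suppose that at least an $\varepsilon/2$ fraction of the tuples have certificates of size at most $\sigma$. Then $\sigma\ge n$. Fix one such certificate for each of these tuples. Form a random set $Z$ by including each column outside $O$ independently with probability $\delta/4$. Let $Y$ consist of the vectors of $C(\pi_0)$ that vanish on $Z$.

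Consider one of the certificates. Define the \emph{scope} of $x_i$ to be $\{i\}$, and that of $q_{j,\nu}$ to be the set $N(j)$ of the corresponding matrix. The scope of a monomial is the union of the scopes of its $x$ and $q$ variables. Each column lies in the scopes of at most $\mu=1+wd$ variables. A monomial whose scope has more than $\ell$ columns contains more than $\ell/d$ such variables, and at most $2\mu$ of their scopes meet $O$. A greedy choice yields at least $(\ell/d-2\mu)/(d\mu)$ variables of the monomial whose scopes are pairwise disjoint and avoid $O$.

Each of these scopes lies inside $Z$ with probability at least $(\delta/4)^d$, independently of the others. When that happens, the variable, and hence the monomial, vanishes at $x=x^*+c$, $q=q(x)$ for every $c\in Y$. Take $\ell=\lceil C_1\log\sigma\rceil$ with a sufficiently large constant $C_1$. Then a monomial with scope larger than $\ell$ fails to vanish on $Y$ with probability at most $1/(4\sigma)$. So with probability at least $3/4$, all such monomials in the generators and multipliers vanish on $Y$. By Chebyshev's inequality, $|Z|\le\delta n/2$ also holds with probability at least $3/4$.

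By averaging, one set $Z$ with $|Z|\le\delta n/2$ removes all monomials of large scope from at least half of the certificates. Let $\T'$ be the set of the corresponding tuples; then~\eqref{eq:YT} holds. Every surviving monomial is a function of at most $\ell$ coordinates of $c$. Step~4 therefore applies with $\rho=2^\ell\sigma\le2\sigma^{C_1+1}\le\sigma^{C_1+2}$, and~\eqref{eq:rho} gives $\log\sigma\ge M/(4(C_1+2)s)$. Since $M$ is linear in $n$, this is the size bound.
\end{IEEEproof}

\section{Locator Encodings and Optimality}\label{sec:upper}

\subsection{The Construction}
Let $v_1,\dots,v_N$ be Boolean variables, and let $r\ge0$ and $B\ge1$ be integers. Partition $[N]$ into blocks $V_\beta$, $1\le\beta\le\lceil N/B\rceil$, of size at most $B$, and put $Y_\beta=\sum_{i\in V_\beta}v_i$. Introduce non-Boolean variables $W,\lambda_0,\dots,\lambda_{r-1}$ and the \emph{locator}
\[
\Lambda(z)=z^r+\lambda_{r-1}z^{r-1}+\dots+\lambda_0 .
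\]
For a nonzero polynomial $F$ of degree at most $r+1$ with all its roots in $\{0,\dots,r\}$, consider the generators
\begin{equation}
W-\sum_{i=1}^Nv_i,\qquad F(W),\qquad Y_\beta\,\Lambda(\beta)\quad(1\le\beta\le\lceil N/B\rceil).\label{eq:loc}
\end{equation}
Each $\Lambda(\beta)$ is affine in the $\lambda$ variables, so the last generators have degree at most two. A Boolean vector $v$ extends to a zero of~\eqref{eq:loc} exactly when $F(|v|)=0$. Indeed, in that case at most $r$ blocks are nonzero, and $\Lambda$ can be chosen to vanish at their indices. The locator generators thus exclude no further $v$. They serve only to lower the degree, like the degree cutters of~\cite{deloera11}.

The encoding $\G_B$ consists of two copies of~\eqref{eq:loc} with disjoint auxiliary variables. The first has $v=x$, $r=t$ and $F(W)=\prod_{\ell=1}^t(W-\ell)$. The second has $v=u$, $r=b$ and $F(W)=\prod_{\ell=0}^b(W-\ell)$. Then $\G_B$ is a cardinality encoding with $\lceil n/B\rceil+\lceil m/B\rceil+4$ generators, of which $\lceil n/B\rceil+1$ are coupling.

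\subsection{Deriving the Obstructions}
Let $I_D$ be the space of sums $\sum_ga_gg$ with all $\deg(a_gg)\le D$, where $g$ ranges over~\eqref{eq:loc} and the Boolean axioms of $v$. Write $f\equiv f'$ for congruence modulo these axioms. If $f\equiv f'$ and both have degree at most $D$, then $f-f'\in I_D$: lowering exponents one at a time uses at most $D$ monomial multiples of the axioms for each monomial of $f-f'$.

\begin{lemma}[Obstructions from a locator]\label{lem:loc}
Let $T\subseteq[N]$ with $|T|=r+1$.
\begin{enumerate}
\item[(a)] If $B=1$, then $v_T\in I_{r+2}$, with $r+1$ monomials in the multipliers.
\item[(b)] For every $B$, $v_T\in I_{(2r+1)B+r+2}$. For fixed $r$ the multipliers have $2^{O(B)}N^{O(1)}$ monomials.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $J$ be a set of $r+1$ block indices, and put $\omega_\beta=\prod_{\beta'\in J\setminus\{\beta\}}(\beta-\beta')^{-1}$. Comparing the coefficients of $z^r$ in the Lagrange interpolation formula for $\Lambda$ gives
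\begin{equation}
\sum_{\beta\in J}\omega_\beta\,\Lambda(\beta)=1 .\label{eq:dd}
\end{equation}

(a) Number the blocks so that $V_i=\{i\}$. Multiplying~\eqref{eq:dd} for $J=T$ by $v_T$ gives
\[
v_T=\sum_{i\in T}\omega_i\,v_{T\setminus\{i\}}\cdot v_i\Lambda(i).
\]

(b) \emph{Nonzero blocks.} Let $o_\beta=1-\prod_{i\in V_\beta}(1-v_i)$, and write $o_J=\prod_{\beta\in J}o_\beta$. Since $o_\beta\equiv1-\prod_{\ell=1}^B(1-Y_\beta/\ell)$, we have $o_\beta\equiv f_\beta Y_\beta$ for a multilinear polynomial $f_\beta$ of degree at most $B-1$ in the variables of the block. By~\eqref{eq:dd}, for $|J|=r+1$,
\begin{equation}
o_J\equiv\sum_{\beta\in J}\omega_\beta\,o_{J\setminus\{\beta\}}\,f_\beta\cdot Y_\beta\Lambda(\beta),\qquad\text{so}\qquad o_J\in I_{(r+1)B+1}.\label{eq:oJ}
\end{equation}

\emph{Localization.} We use the support polynomials of~\cite[Sec.~III]{akb26} at the level of blocks. For a set $S$ of at most $r$ block indices, let $V_S$ be the union of these blocks, let $Y_S=\sum_{\beta\in S}Y_\beta$, and put
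\[
\Delta_S=\sum_{J\supseteq S,\ |J|\le r}(-1)^{|J\setminus S|}o_J .
\]
Then $\deg\Delta_S\le rB$ and $\sum_S\Delta_S=1$, so it suffices to derive each $v_T\Delta_S$. Let $i\in V_\beta$ with $\beta\notin S$. Since $v_io_\beta\equiv v_i$, the terms of $v_i\Delta_S$ indexed by $J$ and $J\cup\{\beta\}$ cancel whenever $\beta\notin J$ and $|J|<r$. What remains is congruent to a signed sum of terms $v_io_{J\cup\{\beta\}}$ with $\beta\notin J$ and $|J|=r$. By~\eqref{eq:oJ},
\begin{equation}
v_i\Delta_S\in I_{(r+1)B+2}\qquad(i\notin V_S).\label{eq:out}
\end{equation}
This settles the case $T\not\subseteq V_S$.

\emph{Counting inside $r$ blocks.} Let $T\subseteq V_S$. By~\eqref{eq:out} and the first generator of~\eqref{eq:loc}, $(W-Y_S)\Delta_S\in I_{(r+1)B+2}$. The difference $F(W)-F(Y_S)$ is $W-Y_S$ times a polynomial of degree at most $r$, so $F(Y_S)\Delta_S\in I_{(r+1)B+r+2}$. At a Boolean point with $v_T=1$ we have $Y_S>r$, and hence $F(Y_S)\ne0$. Therefore $v_T\equiv\varphi\,F(Y_S)$ for a multilinear polynomial $\varphi$ in the at most $rB$ variables of $V_S$. Multiplying by $\varphi$ gives $v_T\Delta_S\in I_{(2r+1)B+r+2}$.

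For fixed $r$, each multiplier of a generator in~\eqref{eq:loc} is a sum of $N^{O(1)}$ products of $O(1)$ polynomials, each with $2^{O(B)}N^{O(1)}$ monomials. The Boolean reductions cost a further factor $O(B)$.
\end{IEEEproof}

\subsection{The Upper Bounds}
We use the following result~\cite[Th.~7]{akb26}: if~\eqref{eq:problem} is infeasible, then the local encoding~\eqref{eq:local} has a certificate of degree at most $t+b+K+1$, whose multipliers have $O(n^t)$ monomials for fixed $t$, $b$ and maximum check degree.

\begin{theorem}[Locator certificates]\label{thm:upper}
Suppose that~\eqref{eq:problem} is infeasible for $H\in\F_2^{m\times n}$.
\begin{enumerate}
\item[(a)] $\degns(E_{\G_1}(H))\le t+b+K+2$.
\item[(b)] For every $B\ge1$, $E_{\G_B}(H)$ has a certificate of degree at most
\[
(2\max\{t,b\}+1)B+t+b+K+2 .
\]
For fixed $t$, $b$ and maximum check degree, its size is $2^{O(B)}(n+m)^{O(1)}$.
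\item[(c)] For fixed $t$, $b$, maximum check degree and maximum column weight, $E_{\G_1}(H)$ has a certificate of degree $O(1)$ and size $O(n+m)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $W$ and $F$ refer to the copy of~\eqref{eq:loc} for $x$.

(a) and (b). By~\eqref{eq:Pt}, $P_t$ is congruent to a constant multiple of $F(\sum_ix_i)$. So $P_t$ is derived in degree $t$ from $F(W)$, $W-\sum_ix_i$ and the Boolean axioms, with $n^{O(1)}$ monomials for fixed $t$. Lemma~\ref{lem:loc} derives each $x_T$ and $u_J$ in~\eqref{eq:local}. The degree of the derivation exceeds that of the obstruction by at most $1$ if $B=1$, and by at most $(2\max\{t,b\}+1)B+1$ in general. Substituting these derivations into the local certificate proves both parts.

(c) Call two columns adjacent if they share a check. Fix a column $i$. Let $V$ be the set of columns within distance $t$ of $i$, and let $A$ be the set of checks that contain a column within distance $t-1$ of $i$. Consider the system formed by the obstructions $x_T$ with $T\subseteq V$, the obstructions $u_J$ with $J\subseteq A$, the $L_j$ with $j\in A$, and the Boolean axioms of the variables belonging to $V$ and $A$.

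Suppose that this system has a zero with $x_i=1$. Let $S$ be the connected component of $i$ among the columns of $V$ with value $1$. Then $|S|\le t$, so $S$ lies within distance $t-1$ of $i$. Every check that meets $S$ belongs to $A$ and has all its columns of value $1$ in $S$. Infeasibility gives $|H\mathbf 1_S|\ge b+1$, so $u_j=1$ for at least $b+1$ checks of $A$. This contradicts an obstruction.

Thus $x_i$ vanishes at every zero. An ideal that contains the Boolean axioms of all its variables is radical, so $x_i$ lies in the ideal of the system. Up to renaming variables there are only $O(1)$ such systems. Hence $x_i$ has a derivation of bounded degree with $O(1)$ monomials, and by Lemma~\ref{lem:loc}(a) it has one from $E_{\G_1}(H)$ as well. Summing over $i$ and adding $W-\sum_ix_i$ derives $W$. Finally $F(W)-F(0)$ is a multiple of $W$, and $F(0)\ne0$, so we derive $1$. The multipliers have $O(n)$ monomials, and the generators have $O(n+m)$.
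\end{IEEEproof}

\begin{example}
For the $(3,6)$-regular matrix with $n=48$ and $(t,b)=(3,0)$ studied in~\cite{akb26}, the full counting system has $156$ generators. The full local system has $194{,}749$ generators and degree at most $6$. The system $E_{\G_1}(H)$ has $2n+3m+\sum_jK_j+4=220$ generators and degree at most $7$.
\end{example}

\subsection{The Trade-Off}
\begin{corollary}[Optimal encodings]\label{cor:opt}
Let $2\le s\le n$, and minimize over all cardinality encodings with at most $s$ coupling generators. The following estimates hold for large $n$, uniformly in $s$.
\begin{enumerate}
\item[(a)] Fix $t\ge1$, $b\le1$ and $d\ge2$. The least possible maximum of $\degns$ over the infeasible $n\times n$ instances with check degrees at most $d$ is $\Theta(n/s)$.
\item[(b)] Fix $3\le w<d$, $t\ge2$ and $b=0$, and let $d$ divide $wn$. The least $\sigma$ such that at least half of the $(w,d)$-regular matrices have certificates of size at most $\sigma$ satisfies
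\[
\log\sigma=\Theta(n/s+\log n).
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The lower bounds are Theorem~\ref{thm:cycles}, Theorem~\ref{thm:random} with $\varepsilon=1/3$, and $\sigma\ge n$. For the upper bounds apply Theorem~\ref{thm:upper}(b) with $B=\lceil n/(s-1)\rceil$. In~(b), a $1-o(1)$ fraction of the instances are infeasible, as noted after Theorem~\ref{thm:random}.
\end{IEEEproof}

\begin{remark}{Code independence}\label{rem:order}
An encoding tailored to one matrix can be much better on that matrix. Let $H$ be $(w,d)$-regular and $(t,b)=(1,0)$, and let $p_j(x)$ be the multilinear polynomial for the parity of check $j$. Add the generator $\sum_jp_j(x)-w$ to the encoding $\{\sum_ix_i-1,\ \sum_ju_j\}$. It vanishes at every unit vector, so the result is a cardinality encoding with $s=2$. Each $p_j-u_j$ follows from $L_j$ and the Boolean axioms in a degree depending only on $d$. Summing over $j$ then derives the constant $w$. So this encoding has bounded degree on $H$. For even $w<d$, Theorem~\ref{thm:random} shows that it needs linear degree on most other $(w,d)$-regular matrices.
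\end{remark}

\section{Discussion and Open Problems}
\emph{The two earlier encodings.} In the setting of Table~\ref{tab:compare}, the linear degree of the counting encoding is forced by its having one coupling generator. No change to the counters, selectors or coefficients can help while $s$ stays bounded. The local encoding, on the other hand, uses far more generators than bounded degree requires: order $n$ is both necessary and sufficient.

\emph{Polynomial size.} Corollary~\ref{cor:opt}(b) identifies a second threshold. Polynomial-size certificates that typical regular codes have distance above a fixed $t\ge2$ are possible exactly when $s=\Omega(n/\log n)$.

\emph{Open problems.}
\begin{enumerate}
\item Whether the factor $\log2s$ can be removed from the degree bound of Theorem~\ref{thm:random}.
\item Whether Theorem~\ref{thm:random} holds for odd $w$ at $(t,b)=(1,0)$. The planting fails there because the sockets of one column cannot be paired.
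\item Whether Theorem~\ref{thm:iso}(a) holds, up to a constant factor, for polynomial calculus. The determinant needs multipliers of low degree, which a polynomial-calculus derivation need not supply.
\end{enumerate}

\section{Conclusion}
For cardinality encodings chosen independently of the matrix, the number $s$ of coupling generators controls the cost of Nullstellensatz certificates for syndrome exclusion. In the fixed-parameter settings of Corollary~\ref{cor:opt}, the optimal worst-case degree is $\Theta(n/s)$, and the optimal size on typical regular codes is $2^{\Theta(n/s+\log n)}$. Both lower bounds follow from one determinant identity, and both are attained by locator encodings.

\end{document}
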